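# A Short Proof of the Shearlet Recovery Rate for Noisy 3D X-Ray Data

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short, self-contained proof of a theorem of Guo and Labate on recovering a piecewise smooth function from its 3D X-ray transform in white Gaussian noise of level $\varepsilon$. The function is supported in the unit cube and is $C^2$ away from a closed $C^2$ surface, with uniform bounds. The estimator thresholds coefficients in a smooth band-limited Parseval frame of shearlets. It is the estimator of Guo and Labate, with small corrections to its normalization and index set. The original proof depends on the theory of optimally sparse shearlet approximation. We replace that theory by Green's formula, one integration by parts on the surface applied twice, and Hölder's inequality. The argument also improves the mean square error from $O(\varepsilon^{2/3}\log\varepsilon^{-1})$ to $O(\varepsilon^{2/3}(\log\varepsilon^{-1})^{1/3})$. When the constant defining the class is large enough, we show that every estimator has worst-case error at least $c\,\varepsilon^{2/3}(\log\varepsilon^{-1})^{-1/3}$.

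**Keywords** computed tomography · minimax estimation · shearlets · thresholding · X-ray transform

**Mathematics Subject Classification** 42C15 · 42C40 · 44A12 · 62G05

## 1 Introduction

A tomographic scanner records the total attenuation of each beam that crosses a body. In three dimensions, these measurements form the *X-ray transform* of the density $f$,
$$Pf(\Theta,x)=\int_{\mathbb R}f(x+t\Theta)\,dt,\qquad \Theta\in S^2,\ x\in\Theta^\perp .$$
Inverting $P$ amplifies high frequencies, which carry both noise and the interfaces between materials. A standard model for this difficulty is
$$Y=Pf+\varepsilon Z, \tag{1}$$
where $Z$ is Gaussian white noise on the space of lines.

Guo and Labate [10, Theorem 5] proved that a shearlet thresholding estimator has mean square error $O(\varepsilon^{2/3}\log\varepsilon^{-1})$, uniformly over a class $\mathcal E^2(A)$ of functions that are $C^2$ away from a $C^2$ surface. We give an elementary proof of this theorem, with $(\log\varepsilon^{-1})^{1/3}$ in place of $\log\varepsilon^{-1}$ (Theorem 2). The assumptions on the frame and the class are set out in Sections 2 and 4. The corrections needed in the printed estimator are listed in Remark 1.

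### 1.1 Background and Motivation

The method goes back to Donoho's wavelet-vaguelette decomposition [4]: one reads noisy expansion coefficients of $f$ from the data and shrinks them as in Donoho and Johnstone [5]. For planar images with edges, Candès and Donoho [2] carried this out with curvelets, and Colonna, Easley, Guo and Labate [3] with shearlets. We keep this scheme.

The hard part is to show that few coefficients of $f$ are large. In [10] this is imported from the sparse approximation paper [8], which localizes $f$ to dyadic cubes and estimates the Fourier transforms of the resulting surface fragments. Kutyniok, Lemvig and Lim [11] proved a corresponding approximation theorem for compactly supported shearlets by a detailed analysis in the space domain. Flinth and Schäfer [6] transferred such results between systems. We use none of these theorems, and we do not reprove them.

The estimation problem needs less. We show that the coefficients $c_\mu$ at scale $j$ satisfy
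$$\sum_{\mu\in M_j}|c_\mu|^p\le C_p\,4^{-j(p-1)},\qquad 1<p\le 2,$$
and the cases $p=6/5$ and $p=2$ suffice. Each coefficient is bounded by a single integral, whose weight decays quadratically with the rescaled angle between the shearlet and the surface normal. The sums over positions and directions are then taken inside this integral. No localization of $f$, approximation of the surface, or counting of large coefficients is required.

Quadratic decay takes two integrations by parts, although the normal is only $C^1$. This is possible because a term in which the normal has been differentiated already has the required size, and is never integrated by parts again.

The tools are classical. The divergence theorem is used to analyze shearlet coefficients at edges in [7]. Integrating by parts in parabolic frequency sectors and then summing over the sectors is the pattern of Seeger, Sogge and Stein [13]. Our lower bound uses the hypercube of bumps from [2, 10] and Assouad's argument [1].

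### 1.2 Paper Organization

Section 2 describes the frame, and Section 3 recovers its coefficients from X-ray data. Section 4 states the coefficient estimate, deduces the main theorem, and proves the lower bound. The coefficient estimate is proved in the Appendix. Constants $C,c>0$ depend only on the frame, on $A$, and on $p$ where it occurs.

## 2 The Shearlet System

Let $j\ge0$ and $h=2^{-j}$. A *direction* at scale $j$ is a pair $\nu=(d,\ell)$, where $d\in\{1,2,3\}$ and $\ell=(\ell_2,\ell_3)\in\mathbb Z^2$ satisfies $|\ell_2|,|\ell_3|\le 2^j$. For $d=1$, put
$$T_{j,\nu}x=\big(h^{-2}x_1+h^{-1}(\ell_2x_2+\ell_3x_3),\ h^{-1}x_2,\ h^{-1}x_3\big). \tag{2}$$
For $d=2,3$, first exchange $x_1$ and $x_d$. The shearlets and the coarse-scale functions are
$$\psi_{j,\nu,k}(x)=4^j g_{j,\nu}(T_{j,\nu}x-k),\qquad \phi_{j_0,k}(x)=8^{j_0}\phi(4^{j_0}x-k),\qquad k\in\mathbb Z^3 .$$
To accommodate the boundary elements of [9], we allow some directions to be omitted and others to use a fixed refinement of the lattice $\mathbb Z^3$. This affects only constants.

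**Definition 1** These functions form a *smooth Parseval frame of shearlets* if they are real-valued and the following hold.

(a) $\hat\phi\in C_c^\infty$. The functions $\hat g_{j,\nu}(\eta)$ are smooth and supported in one compact set disjoint from the plane $\eta_1=0$. Each of their derivatives is bounded independently of $j,\nu$.

(b) For every $j_0\ge0$, the family $\{\phi_{j_0,k}\}\cup\{\psi_{j,\nu,k}:j\ge j_0\}$ is a Parseval frame of $L^2(\mathbb R^3)$.

These are the standing properties of the frame in [10]; see Section 2 and estimate (23) there. That paper does not write out its boundary elements, so we work with any frame satisfying Definition 1.

For completeness, here is an example. Take smooth, real, even functions $\hat\phi,W$ supported in $[-\frac12,\frac12]^3$, with $\hat\phi=1$ near $0$ and $\hat\phi(\xi)^2+W(\xi)^2=\hat\phi(\xi/4)^2$. Take a smooth real $v$ supported in $[-1,1]$ with $\sum_{m\in\mathbb Z}v(t-m)^2=1$. For $d=1$ let $V_{j,\nu}(\xi)=v(2^j\xi_2/\xi_1-\ell_2)\,v(2^j\xi_3/\xi_1-\ell_3)$, and exchange coordinates for $d=2,3$. Then $S_j=\sum_\nu V_{j,\nu}^2\ge1$ off the origin. Set
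$$\hat g_{j,\nu}(\eta)=W(4^{-j}\xi)\,V_{j,\nu}(\xi)\,S_j(\xi)^{-1/2},\qquad \xi=T_{j,\nu}^{\top}\eta .$$
On its support, $|\eta_2|,|\eta_3|\le|\eta_1|$ and $c\le|\eta_1|\le\frac12$. Only boundedly many terms of $S_j$ are nonzero at each point there, and each has bounded derivatives in $\eta$. This gives (a). Property (b) follows from Parseval's identity for Fourier series on $[-\frac12,\frac12]^3$ and the identity $\hat\phi(4^{-j_0}\xi)^2+\sum_{j\ge j_0}W(4^{-j}\xi)^2=1$.

By (a), we may divide $\hat g_{j,\nu}$ by $(2\pi i\eta_1)^3$. Writing $D_i=\partial/\partial y_i$, we obtain functions $G=G_{j,\nu}$ such that
$$g_{j,\nu}=D_1^3G,\qquad |D^\alpha G(y)|\le C_{\alpha,N}(1+|y|)^{-N}\quad\text{for all }\alpha,N, \tag{3}$$
uniformly in $j,\nu$.

We write $\{s_\mu\}$ for the frame in (b), and $M_j$ for the set of indices $\mu=(j,\nu,k)$ of the shearlets at scale $j$. The coarse-scale functions are assigned the scale $j_0$, but do not belong to $M_{j_0}$. An element of scale $j$ satisfies $\|s_\mu\|_2\le1$ and has frequency support in $\{|\xi|\le C4^j\}$.

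## 3 Shearlet Coefficients from the 3D X-Ray Transform

Let $[\cdot,\cdot]$ be the inner product for the measure $dx\,d\Theta$ on the space of lines. The Fourier slice theorem [12] says that the Fourier transform of $Pf(\Theta,\cdot)$ on $\Theta^\perp$ is the restriction of $\hat f$ to that plane. Define $U_\mu$ by requiring the Fourier transform of $U_\mu(\Theta,\cdot)$ on $\Theta^\perp$ to be $(2\pi)^{-1}|\xi|\,\hat s_\mu(\xi)$. Up to normalization, these are the analyzing functions of [10].

**Lemma 1** *If $f$ is bounded and compactly supported and $\mu$ has scale $j$, then*
$$[Pf,U_\mu]=\langle f,s_\mu\rangle,\qquad \|U_\mu\|_2\le C2^j .$$

*Proof.* Polar coordinates and rotation invariance give
$$\int_{S^2}\int_{\Theta^\perp}H(\xi)\,d\xi\,d\Theta=2\pi\int_{\mathbb R^3}H(\xi)\,|\xi|^{-1}d\xi .$$
Plancherel's theorem on each plane now gives the first claim. It also gives $\|U_\mu\|_2^2=(2\pi)^{-1}\int|\xi|\,|\hat s_\mu|^2d\xi\le C4^j$. □

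Thus, under the model (1),
$$y_\mu:=[Y,U_\mu]=c_\mu+z_\mu,\qquad c_\mu=\langle f,s_\mu\rangle, \tag{4}$$
where $z_\mu$ is a centered Gaussian variable with standard deviation $\tau_\mu=\varepsilon\|U_\mu\|_2\le C\varepsilon2^j$. We will not need the $z_\mu$ to be independent.

## 4 Near-Optimal Recovery from Noisy Data

Let $Q=[0,1]^3$. The class $\mathcal E^2(A)$ consists of the functions
$$f=f_0+f_1\chi_B,\qquad f_0,f_1\in C^2_c(Q),$$
subject to two conditions.

- The set $B\subset Q$ is a region, not necessarily connected, bounded by a closed $C^2$ surface $\Sigma$. This surface is a union of at most $A$ graphs of functions of $C^2$ norm at most $A$.
- Off $\Sigma$, the derivatives of $f$ of order at most two, including $f$ itself, are bounded by $1$.

In [10] the number of graphs is only called finite, and a uniform bound is implicit. Such a bound is necessary: two complementary families of many thin concentric shells are far apart in $L^2$ but have nearly the same projections. Any fixed bound is covered by enlarging $A$.

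### 4.1 The size of the coefficients

All the geometry is contained in the next result, which is proved in the Appendix.

**Theorem 1** *For a frame as in Definition 1, let $f\in\mathcal E^2(A)$ and $1<p\le2$. Then, at every scale $j$,*
$$\sum_{\mu\in M_j}|c_\mu|^p\le C\,4^{-j(p-1)} .$$

For $0<\varepsilon\le\frac12$, we use the scales chosen in [10],
$$j_0=\lfloor\tfrac2{15}\log_2\varepsilon^{-1}\rfloor,\qquad j_1=\lfloor\tfrac13\log_2\varepsilon^{-1}\rfloor .$$
Let $\mathcal N$ be the set of indices, including the coarse ones, with $j_0\le j\le j_1$ and $|k|\le4^{j+1}$. Each scale has $O(4^j)$ directions and $O(4^{3j})$ such positions, so
$$\#\mathcal N\le C4^{4j_1}\le C\varepsilon^{-8/3}. \tag{5}$$

**Lemma 2** *For $f\in\mathcal E^2(A)$, we have $\sum_{\mu\notin\mathcal N}c_\mu^2\le C\varepsilon^{2/3}$.*

*Proof.* By Theorem 1 with $p=2$, the scales $j>j_1$ contribute at most $C4^{-j_1}\le C\varepsilon^{2/3}$.

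Now let $|k|>4^{j+1}$. For $x\in Q$, formula (2) gives $|T_{j,\nu}x|\le\sqrt{11}\,4^j$, so $|T_{j,\nu}x-k|\ge|k|/6$. The same holds for the coarse dilation. Rapid decay therefore gives $|c_\mu|\le C8^j|k|^{-5}$. Summing the squares over these $k$ and over the directions gives at most $C4^{-3j}$. The sum over $j\ge j_0$ is at most $C4^{-3j_0}\le C\varepsilon^{4/5}$. □

### 4.2 Recovery by thresholding

Let $\operatorname{soft}_t(y)=\operatorname{sgn}(y)(|y|-t)_+$. The estimator is
$$\tilde f=\sum_{\mu\in\mathcal N}\tilde c_\mu s_\mu,\qquad \tilde c_\mu=\operatorname{soft}_{\lambda\tau_\mu}(y_\mu),\qquad \lambda=\sqrt{2\log\#\mathcal N}. \tag{6}$$

*Remark 1* This is the estimator (15)–(16) of [10], with three corrections to the printed definition.

1. The data are normalized so that $y_\mu$ has mean $c_\mu$, not a multiple of it.
2. The coarse dilation is $4^{j_0}$ rather than $2^{j_0}$, and the shearlets of scale $j_0$ are retained. Otherwise a band of frequencies is lost.
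3. The range $|k|\le2^{2j+1}$ is doubled. The first coordinate of $T_{j,\nu}x$ reaches $3\cdot4^j$ on $Q$, so the printed range misses part of the cube.

**Theorem 2** *Fix $A$ and a frame as in Definition 1. For $0<\varepsilon\le\frac12$, the estimator (6) computed from the data (1) satisfies*
$$\sup_{f\in\mathcal E^2(A)}E\|\tilde f-f\|_2^2\le C\,\varepsilon^{2/3}(\log\varepsilon^{-1})^{1/3}.$$
*In particular, its risk is $O(\varepsilon^{2/3}\log\varepsilon^{-1})$.*

*Proof.* We begin with a form of the oracle inequality of [5]. If $|z|\le t$, then $\operatorname{soft}_t(c+z)$ lies between $0$ and $c$, and within $2t$ of $c$. Since $\operatorname{soft}_t$ is $1$-Lipschitz, it follows that for every $z$,
$$|\operatorname{soft}_t(c+z)-c|\le\min(|c|,2t)+(|z|-t)_+ .$$
Moreover,
$$E(|z_\mu|-\lambda\tau_\mu)_+^2=\frac{2\tau_\mu^2}{\sqrt{2\pi}}\int_0^\infty u^2e^{-(u+\lambda)^2/2}du\le\tau_\mu^2e^{-\lambda^2/2}=\frac{\tau_\mu^2}{\#\mathcal N}.$$
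The sum of these terms over $\mathcal N$ is at most $C\varepsilon^24^{j_1}\le C\varepsilon^{4/3}$.

Put $\delta=\varepsilon\sqrt{\log\varepsilon^{-1}}$, so that $\lambda\tau_\mu\le C\delta2^j$ by (5). Synthesis in a Parseval frame has norm at most one. With Lemma 2, this gives
$$E\|\tilde f-f\|_2^2\le C\varepsilon^{2/3}+C\sum_{\mu\in\mathcal N}\min(c_\mu^2,\delta^24^j).$$
The $O(4^{3j_0})$ coarse terms contribute at most $C\delta^24^{4j_0}\le C\varepsilon^{14/15}\log\varepsilon^{-1}\le C\varepsilon^{2/3}$.

For the remaining terms, use $\min(c^2,t^2)\le t^{4/5}|c|^{6/5}$. Theorem 1 with $p=6/5$ and with $p=2$ gives
$$\sum_{\mu\in M_j}\min(c_\mu^2,\delta^24^j)\le C\min\big(\delta^{4/5}2^{2j/5},\,4^{-j}\big).$$
The first bound increases geometrically in $j$ and the second decreases geometrically. Both equal $\delta^{2/3}$ when $2^j=\delta^{-1/3}$. Hence the sum over $j$ is at most $C\delta^{2/3}=C\varepsilon^{2/3}(\log\varepsilon^{-1})^{1/3}$. □

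*Remark 2* Theorem 2 also holds for hard thresholding. The error in one coefficient is then at most $20\min(|c|,t)$ if $|z|\le0.9t$, and at most $3|z|$ otherwise. By (5), the second case contributes at most $C\lambda\varepsilon^{4/3}(\#\mathcal N)^{0.19}\le C\varepsilon^{2/3}$ to the risk.

### 4.3 A lower bound for the risk

The following result is not used above. It improves the logarithmic exponent in [10, Theorem 6] from $-2/3$ to $-1/3$.

**Theorem 3** *If $A$ exceeds an absolute constant and $\varepsilon$ is sufficiently small, then every estimator $\tilde f$ based on (1) satisfies*
$$\sup_{f\in\mathcal E^2(A)}E\|\tilde f-f\|_2^2\ge c\,\varepsilon^{2/3}(\log\varepsilon^{-1})^{-1/3}.$$

*Proof.* Fix a smooth convex body $B_0$ in the interior of $Q$, with a top face containing $[\frac14,\frac34]^2\times\{\frac12\}$. Fix a nonzero $\beta\in C_c^\infty((0,1)^2)$ with $0\le\beta\le1$. Divide the square into $m^2$ squares of side $h=1/(2m)$. Over the square with lower left corner $a$, place the bump
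$$K_a=\{(x',x_3):\ 0\le x_3-\tfrac12<h^2\beta((x'-a)/h)\}.$$
The bumps are disjoint and have volume $|K_a|=h^4\int\beta$. For $\omega\in\{0,1\}^{m^2}$, let $f_\omega=\kappa(\chi_{B_0}+\sum_a\omega_a\chi_{K_a})$, where $\kappa>0$ is a small fixed constant. The boundaries have uniformly bounded $C^2$ norms, so all $f_\omega$ belong to $\mathcal E^2(A)$ when $A$ is large.

A line with direction $\Theta$ meets $K_a$ in a set of length at most $\min(2h,h^2/|\Theta_3|)$. Also $\int_{\Theta^\perp}P\chi_{K_a}\,dx=|K_a|$. Therefore
$$\|P\chi_{K_a}\|_2^2\le|K_a|\int_{S^2}\min(2h,h^2/|\Theta_3|)\,d\Theta\le Ch^6\log h^{-1}.$$
We may thus choose $h\asymp(\varepsilon^2/\log\varepsilon^{-1})^{1/6}$ so that $\kappa\|P\chi_{K_a}\|_2\le\varepsilon$.

Suppose that $\omega,\omega'$ differ only at $a$. The corresponding laws of $Y$ are Gaussian shifts at most one standard deviation apart. Their overlap $\int\min(d\mathbb P_\omega,d\mathbb P_{\omega'})$ is thus at least $\mathbb P(|N(0,1)|>\frac12)>\frac12$. On $K_a$ we have $|\tilde f-f_\omega|^2+|\tilde f-f_{\omega'}|^2\ge\kappa^2/2$, so
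$$E_\omega\int_{K_a}|\tilde f-f_\omega|^2+E_{\omega'}\int_{K_a}|\tilde f-f_{\omega'}|^2\ge\frac{\kappa^2|K_a|}{4}.$$
Averaging over $\omega$ and summing over $a$ bounds the worst-case risk below by $cm^2h^4\ge ch^2$. □

## 5 Appendix: Proof of Theorem 1

Let $n$ be the outward unit normal of $\Sigma$ and $\sigma$ its surface measure. Let $\rho$ be the sum of $\sigma$ and Lebesgue measure on $Q$. The description of $\Sigma$ by graphs gives
$$|\nabla_\Sigma n|\le C,\qquad \rho(\{x:|x-x_0|\le r\})\le Cr^2\quad\text{for all }x_0\text{ and }r>0. \tag{7}$$
In particular, $\rho$ has total mass at most $C$. On $\Sigma$, the functions $f_1$ and $\nabla f_1$ are the jumps of $f$ and $\nabla f$, so they are uniformly bounded.

Fix $j$ and put $h=2^{-j}$. By symmetry, it suffices to treat $d=1$. For each $\ell$, write $T=T_{j,(1,\ell)}$ and define on $\Sigma$
$$\zeta=\big(n_1,\ h^{-1}n_2-\ell_2n_1,\ h^{-1}n_3-\ell_3n_1\big),\qquad q=\frac{\zeta}{|\zeta|^2}.$$
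The vector $\zeta$ is normal to the rescaled surface $T\Sigma$. We have $n_1=\zeta_1$ and $n_i=h(\zeta_i+\ell_i\zeta_1)$ for $i=2,3$. Since $|n|=1$ and $h|\ell_i|\le1$, it follows that $c\le|\zeta|\le C/h$, that is,
$$ch\le|q|\le C. \tag{8}$$
Finally, set
$$F_\ell=\begin{cases}|q|^2&\text{on }\Sigma,\\ h^2&\text{on }Q\setminus\Sigma,\end{cases}\qquad\qquad w_{\ell,k}(x)=(1+|Tx-k|)^{-4}.$$

**Lemma 3** *For $\mu=(j,(1,\ell),k)$, we have $|c_\mu|\le C\int F_\ell\,w_{\ell,k}\,d\rho$.*

*Proof.* Write $w=w_{\ell,k}$. We regard $G$ and its derivatives as functions of $x$ through $y=Tx-k$. By (3), those of order at most three are bounded by $Cw$. With $\partial_i=\partial/\partial x_i$, the chain rule reads
$$\partial_1=h^{-2}D_1,\qquad \partial_i=h^{-1}(D_i+\ell_iD_1)\quad(i=2,3).$$

*Reduction to the surface.* Since $s_\mu=h^{-2}D_1^3G=\partial_1^2(h^2D_1G)$, Green's formula gives
$$c_\mu=\int_\Sigma n_1f_1\,D_1^2G\,d\sigma-h^2\int_\Sigma n_1(\partial_1f_1)\,D_1G\,d\sigma+h^2\int_{Q\setminus\Sigma}(\partial_1^2f)\,D_1G\,dx .$$
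The last two terms are bounded by $Ch^2\int w\,d\rho$, which suffices by (8). It remains to bound the first term by $CR$, where $R=\int_\Sigma|q|^2w\,d\sigma$.

*Integration by parts on the surface.* For $i=1,2,3$, consider the vector fields
$$X_i=h(n_i\partial_1-n_1\partial_i)=\zeta_iD_1-n_1D_i .$$
They are tangent to $\Sigma$, and $X_1=0$. For every $\varphi\in C^1(\Sigma)$ we have $\int_\Sigma X_i\varphi\,d\sigma=0$. Indeed, $X_2\varphi\,d\sigma=-h\,d(\varphi\,dx_3)$ and $X_3\varphi\,d\sigma=h\,d(\varphi\,dx_2)$, so Stokes' theorem applies on the closed surface $\Sigma$.

Since $q\cdot\zeta=1$, we have $D_1=\sum_i(q_iX_i+n_1q_iD_i)$. Hence, for $b\in C^1(\Sigma)$ and smooth $u$,
$$\int_\Sigma b\,D_1u\,d\sigma=\sum_{i=1}^3\int_\Sigma\big(n_1q_ib\,D_iu-X_i(q_ib)\,u\big)\,d\sigma. \tag{9}$$

By (7), $|X_in|\le Ch$, and so $|X_i\zeta|\le C$. The derivative of the map $\zeta\mapsto\zeta/|\zeta|^2$ has norm $|\zeta|^{-2}$. Together with (8), this gives
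$$|X_iq|\le C|q|^2,\qquad |X_in|+|X_if_1|\le Ch\le C|q| .$$
If $b$ is $n_1f_1$ or $n_1^2q_mf_1$, it follows that $|b|\le C$ and $|X_ib|\le C|q|$, and therefore $|X_i(q_ib)|\le C|q|^2$. For these choices of $b$, the last term of (9) contributes $O(R)$ whenever $|u|\le Cw$.

Apply (9) first with $(b,u)=(n_1f_1,D_1G)$, and then with $(b,u)=(n_1^2q_mf_1,D_mG)$:
$$\begin{aligned}\int_\Sigma n_1f_1\,D_1^2G\,d\sigma&=\sum_m\int_\Sigma n_1^2q_mf_1\,D_1D_mG\,d\sigma+O(R)\\&=\sum_{i,m}\int_\Sigma n_1^3q_iq_mf_1\,D_iD_mG\,d\sigma+O(R).\end{aligned}$$
The remaining integrals contain two factors of $q$, so they are also $O(R)$. □

**Lemma 4** *If $p>1$, then $\sum_\ell F_\ell(x)^p\le C$ for every $x\in Q$.*

*Proof.* Suppose that $x\in\Sigma$ and $|n_1|\ge\frac14$. Then $|\zeta|^2=n_1^2(1+|\ell-a|^2)$ with $a=(n_2,n_3)/(hn_1)$. The sum is at most $C\sum_{\ell\in\mathbb Z^2}(1+|\ell-a|^2)^{-p}$, which is bounded uniformly in $a$.

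If $x\in\Sigma$ and $|n_1|<\frac14$, then $|n_i|>\frac12$ for $i=2$ or $i=3$, and so $|\zeta_i|\ge1/(4h)$. In this case, and also when $x\notin\Sigma$, the sum has $O(h^{-2})$ terms of size $O(h^{2p})$. □

*Proof of Theorem 1.* Since $\|T^{-1}\|\le Ch$, we have $w_{\ell,k}(x)\le C(1+|x-T^{-1}k|/h)^{-4}$. Summing (7) over dyadic shells gives $\int w_{\ell,k}\,d\rho\le Ch^2$. By Lemma 3 and Hölder's inequality,
$$|c_\mu|^p\le C\,h^{2(p-1)}\int F_\ell^p\,w_{\ell,k}\,d\rho .$$
Now sum over $k$ using $\sum_kw_{\ell,k}\le C$, and over $\ell$ using Lemma 4. As $\rho$ has bounded mass, the result is at most $Ch^{2(p-1)}=C4^{-j(p-1)}$. □
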